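# Fair Influence Maximization on Undirected Networks: Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair influence maximization can be posed as maximizing the isoelastic welfare of the communities in a social network. For an inequality aversion parameter $\alpha\in(0,1)$, Rahmattalabi et al. (2021) showed that this objective is submodular and so admits a $(1-1/e)$-approximation. We improve this guarantee on every undirected network, with no restriction on the budget, the edge probabilities or the communities. For $\alpha\le 1/10$ we determine the optimal polynomial-time ratio. It is

$$\rho(\alpha)=\mathbb E[\mathrm{Poi}(1)^\alpha]=\frac1e\sum_{k\ge1}\frac{k^\alpha}{k!}>1-\frac1e .$$

For every $\alpha\in(0,1)$ we achieve $1-1/e+\alpha(1-\alpha)/200$ and show that exceeding $\rho(\alpha)$ is NP-hard. On directed networks, $1-1/e$ cannot be improved.

## 1 Introduction

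Public health and disaster preparedness programs often train a few peer leaders and rely on social ties to carry their message. When leaders are chosen only for their total reach, poorly connected communities can be left out (Tsang et al. 2019). Rahmattalabi et al. (2021) therefore proposed to maximize an isoelastic welfare function of the communities' utilities. They proved that this function is monotone and submodular, which gives the greedy algorithm a ratio of $1-1/e$ when $0<\alpha<1$.

That guarantee does not use the symmetry of social ties, although friendship networks and stochastic block models are typically undirected. Symmetry has a useful consequence: two influencers can be redundant for a community only if they are likely to influence each other. Redundancy is therefore visible in the network itself, and one rounding procedure can avoid it for all communities at once.

We turn this observation into three results. *(i)* For $0<\alpha\le1/10$, we give a $(\rho(\alpha)-\varepsilon)$-approximation on undirected networks (Proposition 1). *(ii)* For every $\alpha\in(0,1)$, the same rounding beats $1-1/e$ by an explicit constant (Proposition 2). *(iii)* Exceeding $\rho(\alpha)$ is NP-hard even on forests of stars, so the first result is optimal. Exceeding $1-1/e$ is NP-hard on directed networks, so the symmetry assumption cannot be dropped (Proposition 3).

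**Related Work.** Rui et al. (2023) made welfare maximization scalable, with ratio $1-1/e-\varepsilon$. To our knowledge, no better ratio was known for an unrestricted number of communities. The closest result concerns total influence ($\alpha=1$). There, Khanna and Lucier (2014) proved that greedy achieves $1-1/e+c$ on undirected networks for some $c>0$. The idea of controlling redundancy through a percolation inequality is theirs, and we use a later inequality of Gladkov (2024). The constant $\rho(\alpha)$ was identified by Barman, Fawzi, and Fermé (2021) as the optimal ratio for a concave coverage problem in which contributions add up. Our hardness result is a reduction from theirs. Our main task is to attain this constant when contributions overlap. Appendix A gives further credits.

## 2 Problem Formulation

A network $\mathcal G=(\mathcal V,\mathcal E)$ has $N$ vertices, partitioned into communities $\mathcal V_c$ of sizes $N_c$. Influence follows the Independent Cascade Model (Kempe, Kleinberg, and Tardos 2003). Unless stated otherwise, the network is undirected: each edge $e$ transmits with the same probability $p_e$ in both directions. Equivalently, each edge is *live* independently with probability $p_e$, and a vertex is influenced when its live component contains an influencer.

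The utility $u_c(\mathcal A)$ is the expected fraction of $\mathcal V_c$ influenced by $\mathcal A\subseteq\mathcal V$. Given a budget $1\le K\le N$, the problem is

$$\max_{|\mathcal A|\le K}\ W(\mathcal A),\qquad W(\mathcal A)=\sum_c N_c\,u_c(\mathcal A)^\alpha .$$

We omit the customary factor $1/\alpha$, which does not affect ratios. A single influencer shows that the optimum satisfies $\mathrm{OPT}\ge1$.

The parameters $\alpha\in(0,1)$ and $\varepsilon>0$ are constants. An *$r$-approximation* is a randomized polynomial-time algorithm that always respects the budget and has expected welfare at least $r\cdot\mathrm{OPT}$. We write $\beta=1-1/e$, $\rho=\rho(\alpha)$ and $x(S)=\sum_{v\in S}x_v$. The set of fractional solutions is $\mathcal P=\{x\in[0,1]^{\mathcal V}:x(\mathcal V)=K\}$.

## 3 Existing Results

We write $v\leftrightarrow w$ when $v$ and $w$ lie in the same live component, and set $\tau_{vw}=\Pr(v\leftrightarrow w)$.

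**Percolation Inequalities.** Increasing events of the live edges are positively correlated (Harris 1960). Gladkov (2024, Theorem 6.2, inequality (14)) proved that, for arbitrary edge probabilities and any vertices $z,v,w$,

$$\Pr(z\leftrightarrow v\text{ and }z\leftrightarrow w)^2\le 2\,\tau_{vw}\,\Pr(z\leftrightarrow v\text{ or }z\leftrightarrow w)^2. \tag{1}$$

The inequality is trivial when two of the vertices coincide.

**Dependent Rounding.** Let $q_i\in[0,1]$ have integer sum $K$. One can sample exactly $K$ indices in polynomial time so that every index set $J$ is missed with probability at most $\prod_{i\in J}(1-q_i)$ (Srinivasan 2001).

**Hardness of Coverage.** Given sets $S_1,\dots,S_q\subseteq[d]$ and $I\subseteq[q]$, let $k_j(I)=|\{i\in I:j\in S_i\}|$. Subject to $|I|\le K$, it is NP-hard to approximate the maximum of $|\bigcup_{i\in I}S_i|$ within $\beta+\varepsilon$ (Feige 1998). It is also NP-hard to approximate the maximum of $\sum_jk_j(I)^\alpha$ within $\rho+\varepsilon$ (Barman, Fawzi, and Fermé 2021, Theorem 4 and Table 1).

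## 4 Fair Influence Maximization on Undirected Networks

We analyze one community at a time and drop its index when possible. All proofs are in Appendices B–D.

### 4.1 Percolation and Coverage Background

Let $D$ be the live component of a uniformly random member of the community, so that $u(\mathcal A)=\Pr(D\cap\mathcal A\neq\emptyset)$. Define

$$a_v=u(\{v\}),\qquad f_{vw}=u(\{v,w\}),\qquad o_{vw}=\Pr(v,w\in D),\qquad m_{vw}=\min(a_v,a_w)^\alpha .$$

Then $a_v+a_w=f_{vw}+o_{vw}$, so the overlap $o_{vw}$ measures redundancy. Connectivity bounds it from both sides.

**Lemma 1.** *For all vertices, $\tau_{vw}\ge\tau_{vz}\tau_{zw}$ and $\tau_{vw}\,a_v\le o_{vw}\le\sqrt{2\tau_{vw}}\,f_{vw}$.*

Next we write $u^\alpha$ as a coverage probability. Let $Q_\theta$ be the union of $\mathrm{Poi}(\theta)$ independent copies of $D$. The measure $d\nu=\frac{\alpha}{\Gamma(1-\alpha)}\theta^{-1-\alpha}d\theta$ on $(0,\infty)$ satisfies

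$$\int(1-e^{-\theta z})\,d\nu=z^\alpha\qquad(z\ge0). \tag{2}$$

**Lemma 2.** *The formula $\Pr(Q=S)=\int\Pr(Q_\theta=S)\,d\nu$, for $S\ne\emptyset$, defines a random nonempty set $Q$. It satisfies*

$$\Pr(Q\cap\mathcal A\ne\emptyset)=u(\mathcal A)^\alpha\qquad\text{and}\qquad\Pr(v,w\in Q)\ge o_{vw}^\alpha .$$

### 4.2 Rounding by Connectivity

The rounding takes a threshold $t\in(0,1]$ and a point $x\in\mathcal P$ whose coordinates are multiples of $1/n$. It uses symmetric estimates $\hat\tau_{vw}\ge0$ with $\tau_{vw}-\xi\le\hat\tau_{vw}\le\tau_{vw}$ and $\hat\tau_{vv}=1$. The parameters $n$ and $\xi$ are fixed in Appendix C.

1. Replace each vertex $v$ by $nx_v$ copies, called *atoms*. Atoms inherit the notation of their vertices. Two atoms $s,s'$ are *close* if $\hat\tau_{ss'}\ge t$.
2. Choose a remaining atom that is close to the largest number of remaining atoms. Remove those atoms as one *cluster*, taking only $n$ of them if there are more. Repeat until no atom remains.
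3. Give each cluster $C_i$ the weight $|C_i|/n$ and select $K$ clusters by dependent rounding. Independently, draw a uniform representative from each cluster. Return the set $R$ of vertices that represent the selected clusters.

The procedure does not look at the communities. To analyze it for a given community, call the $n$ atoms with the largest values $a_s$ the *head* $H$, breaking ties arbitrarily. The other atoms form the *tail*. Brackets $\langle\cdot\rangle$ denote the average over $s\in H$, or over $(s,s')\in H^2$. Put $M=\langle a_s^\alpha\rangle$. Let $X\in[0,1]$ and $Y\ge0$ be the numbers of head atoms and tail atoms lying in $Q$, each divided by $n$.

**Lemma 3.** *For $0\le\gamma\le1/(2e)$, let $T_\gamma=\mathbb E[(e^{-X}-\gamma X)(1-e^{-Y})]$. Then*

$$\mathbb E\,u(R)^\alpha\ \ge\ \mathbb E[1-e^{-X}]+\frac\gamma2\,t^{2\alpha}\big\langle m_{ss'}\mathbf 1\{\hat\tau_{ss'}\ge t\}\big\rangle+T_\gamma .$$

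The three terms are the value of the head, a gain from clustering, and the value of the tail. The first is at least $\rho M$, up to a loss caused by overlapping pairs.

**Lemma 4.** *With $b_{ss'}=(a_s^\alpha+a_{s'}^\alpha)/2$,*

$$\text{(a)}\quad \mathbb E[1-e^{-X}]\ge\rho M-\tfrac12\big\langle(f_{ss'}+o_{ss'})^\alpha-f_{ss'}^\alpha\big\rangle,$$

$$\text{(b)}\quad \mathbb E[1-e^{-X}]\ge\beta M+\tfrac14\big\langle f_{ss'}^\alpha-b_{ss'}\big\rangle .$$

By Lemma 1, the pairs that cause a loss in (a) are well connected. These are the pairs that earn a gain in Lemma 3.

### 4.3 Welfare Maximization

We need a relaxation whose value exceeds $M$ only by an amount the tail can pay for. For $h>0$, replace the initial part of $z^\alpha$ by its tangent at $h$:

$$\chi_h(z)=\begin{cases}(1-\alpha)h^\alpha+\alpha h^{\alpha-1}z,&z\le h,\\ z^\alpha,&z\ge h.\end{cases}$$

Set $\psi_h=\chi_h-\chi_h(0)$ and $L(x)=\mathbb E\min\{1,x(D)\}$. Let $x^{\le h}$ be $x$ restricted to the vertices with $a_v\le h$, and define

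$$\Phi_h(x)=\chi_h(0)+\sum_{v:\,a_v>h}x_v\psi_h(a_v)+\alpha h^{\alpha-1}L(x^{\le h}).$$

Let $x^{\rm tail}$ be the part of $x$ carried by the tail. Put $B=L(x^{\rm tail})$ and $a_*=\min_{s\in H}a_s$.

**Lemma 5.** *The function $\Phi_h$ is concave, its slope in each coordinate lies in $[0,1]$, and $\Phi_h(\mathbf 1_{\mathcal A})\ge u(\mathcal A)^\alpha$ for all $\mathcal A$. If every tail atom has $a_s\le h$, then*

$$\Phi_h(x)\le\langle\chi_h(a_s)\rangle+\alpha h^{\alpha-1}B. \tag{3}$$

Let $U$ be the right side of (3) at $h_0=a_*+B$, with $U=M$ if $h_0=0$.

**Lemma 6.** *If $\alpha\le1/10$ and $\gamma=0.18$, then $T_\gamma\ge\rho\,(U-M)$.*

Our main algorithm maximizes $\sum_cN_c\min_h\Phi_{c,h}(x)$ over $\mathcal P$. It then rounds with the random threshold $t=\omega^4/5$, where $\omega$ is uniform on $(0,1]$. With this distribution, the gain from clustering covers the loss from overlap pair by pair.

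**Proposition 1 (Main Result).** *For every $\alpha\in(0,1/10]$ and $\varepsilon>0$, welfare maximization on undirected networks has a $(\rho(\alpha)-\varepsilon)$-approximation.*

For larger $\alpha$ we round with $t=1/3$ and use a different concave objective. A community served mostly by one optimal influencer gains from the rounding. A community served by several gains from the strict concavity of $z^\alpha$.

**Proposition 2.** *For every $\alpha\in(0,1)$, welfare maximization on undirected networks has a $\big(1-\frac1e+\frac{\alpha(1-\alpha)}{200}\big)$-approximation.*

### 4.4 Connection to Existing Guarantees

**Proposition 3.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. It is NP-hard to approximate the maximum welfare*

*(a) within $\rho(\alpha)+\varepsilon$ on undirected forests of stars, for any fixed common edge probability $p\in(0,1]$;*

*(b) within $1-1/e+\varepsilon$ on directed networks.*

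**Corollary 1.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the supremum of the achievable ratios on undirected networks equals $\rho(\alpha)$ for every $\alpha\in(0,1/10]$.*

| Setting | Previous ratio | Ratio now achieved | Hard beyond |
|---|---|---|---|
| Undirected, $0<\alpha\le1/10$ | $1-1/e$ | $\rho(\alpha)$ | $\rho(\alpha)$ |
| Undirected, $0<\alpha<1$ | $1-1/e$ | $1-1/e+\alpha(1-\alpha)/200$ | $\rho(\alpha)$ |
| Directed, $0<\alpha<1$ | $1-1/e$ | unchanged | $1-1/e$ |

*Table 1: Guarantees up to an additive $\varepsilon$. For scale, $1-1/e\approx0.632$ and $\rho(1/10)\approx0.655$.*

**Remark 1 (Comparison with Total Influence).** Convexity of $\rho$ gives $\rho(\alpha)\le1-1/e+\alpha/e$. Hence the constant surplus of Khanna and Lucier cannot extend to welfare uniformly in $\alpha$.

**Remark 2 (Larger $\alpha$).** We do not determine the optimal ratio for $\alpha>1/10$. The cutoff comes from our estimates, but some cutoff is necessary. With one community, an $r$-approximation for welfare is an $r^{1/\alpha}$-approximation for total influence. That problem is APX-hard on undirected networks (Schoenebeck and Tao 2020), whereas $\rho(\alpha)\to1$ as $\alpha\to1$.

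**Remark 3 (Scope).** For $\alpha\le0$ the isoelastic welfare is nonpositive, so a ratio of $1-1/e$ is not meaningful there. The exponent in our running times grows with $1/\alpha$. The results concern approximability, and we report no experiments.

## A Additional Related Work

Multiobjective submodular maximization gives every community nearly a $1-1/e$ fraction of a feasible target utility (Chekuri, Vondrák, and Zenklusen 2010; Udwani 2018; Tsang et al. 2019; Spaeh and Miyauchi 2025). With the right targets, this yields about $(1-1/e)^\alpha$ for welfare. These methods need the number of communities to be constant or much smaller than the budget.

Several of our tools are adapted from earlier work.

- The set $D$ is the reverse reachable set of Borgs et al. (2014).
- Lemma 2 is a continuous analogue of the series expansion of $u^\alpha$ in Rui et al. (2023).
- Clustering before rounding, with nearby mass as a fallback, follows the facility location method of Chudak and Shmoys (2003).
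- Treating large contributions individually and small ones as divisible resembles the Nash welfare bound of Cole and Gkatzelis (2015).
- Proposition 2 uses the concavity of Poisson rounding for coverage functions, due to Dughmi, Roughgarden, and Yan (2011).

## B Omitted Proofs from Sections 4.1 and 4.2

*Proof of Lemma 1.* Harris's inequality gives $\Pr(z\leftrightarrow v\leftrightarrow w)\ge\tau_{zv}\tau_{vw}$ for any three vertices. After relabeling, this implies the first claim. Averaging the same inequality over $z$ in the community gives $o_{vw}\ge a_v\tau_{vw}$. Taking square roots in (1) and averaging over $z$ gives the upper bound. ∎

*Proof of Lemma 2.* Poisson thinning gives $\Pr(Q_\theta\cap\mathcal A\ne\emptyset)=1-e^{-\theta u(\mathcal A)}$, which integrates to $u(\mathcal A)^\alpha$ by (2). Taking $\mathcal A=\mathcal V$ shows that the total mass is one. With probability $1-e^{-\theta o_{vw}}$, some copy of $D$ contains both $v$ and $w$. Integrating proves the last claim. ∎

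*Proof of Lemma 3.* Fix the set $Q$, which is independent of $R$. Let $z_i$ and $w_i$ be the numbers of atoms and of head atoms of $C_i$ that lie in $Q$, each divided by $n$. Then $0\le w_i\le z_i\le1$, $\sum_iw_i=X$ and $\sum_iz_i=X+Y$. Put $Z=\sum_iw_iz_i$, so that $Z\le X\le1$.

Condition on the representatives and apply the guarantee of dependent rounding to the clusters whose representative lies in $Q$. Averaging over the independent representatives gives

$$\Pr(R\cap Q=\emptyset\mid Q)\le\prod_i(1-z_i).$$

Since $\sum_iw_i\le1$, Jensen's inequality gives $\sum_iz_i^{j+1}\ge\sum_iw_iz_i^j\ge Z^j$ for all $j\ge1$. Expanding $\log(1-z_i)$ and using $j+1\le j2^j$, we get

$$\prod_i(1-z_i)\le e^{-X-Y}\exp\Big(-\sum_{j\ge1}\frac{Z^j}{j+1}\Big)\le e^{-X-Y}\Big(1-\frac Z2\Big).$$

This is trivially true if some $z_i=1$. Because $e^{-X}/2\ge\gamma$ and $Z\le X$,

$$\tfrac12e^{-X-Y}Z\ge\gamma e^{-Y}Z\ge\gamma Z-\gamma X(1-e^{-Y}).$$

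Now use $1-e^{-X-Y}=(1-e^{-X})+e^{-X}(1-e^{-Y})$ and average over $Q$. By Lemma 2,

$$\mathbb E\,u(R)^\alpha\ge\mathbb E[1-e^{-X}]+\gamma\,\mathbb EZ+T_\gamma .$$

It remains to bound $\mathbb EZ$. Let $C(s)$ be the cluster of $s$. Any two atoms of a cluster are close to a common atom, so Lemma 1 gives $\tau_{ss'}\ge t^2$ and $o_{ss'}\ge t^2a_s$ for $s'\in C(s)$. By Lemma 2,

$$\mathbb EZ=\frac1{n^2}\sum_{s\in H}\sum_{s'\in C(s)}\Pr(s,s'\in Q)\ge\frac{t^{2\alpha}}{n^2}\sum_{s\in H}|C(s)|\,a_s^\alpha .$$

Just before $C(s)$ is removed, at most $|C(s)|$ remaining head atoms are close to $s$. This follows from the greedy choice if $|C(s)|<n$, and from $|H|=n$ otherwise. Charge each ordered close pair in $H^2$ to an endpoint that is removed no later than the other. Then

$$\big\langle m_{ss'}\mathbf 1\{\hat\tau_{ss'}\ge t\}\big\rangle\le\frac2{n^2}\sum_{s\in H}|C(s)|\,a_s^\alpha .$$

The last three displays prove the lemma. ∎

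*Proof of Lemma 4.* (a) Let $X_\theta$ be the fraction of head atoms in $Q_\theta$. Computing with the indicators of the events $s\notin Q_\theta$ gives

$$\mathbb EX_\theta=\langle1-e^{-\theta a_s}\rangle,\qquad\operatorname{Var}X_\theta=\big\langle e^{-\theta f_{ss'}}-e^{-\theta(f_{ss'}+o_{ss'})}\big\rangle .$$

The second derivative of $e^{-z}$ is at most one for $z\ge0$. Hence

$$\mathbb E[1-e^{-X_\theta}]\ge1-e^{-\mathbb EX_\theta}-\tfrac12\operatorname{Var}X_\theta .$$

Let $\Sigma$ be the sum of $\mathrm{Poi}(1)$ independent values $a_s$, each with $s$ uniform in $H$. Then $\mathbb Ee^{-\theta\Sigma}=e^{-\mathbb EX_\theta}$. Integrating against $\nu$ and using (2) gives

$$\mathbb E[1-e^{-X}]\ge\mathbb E\Sigma^\alpha-\tfrac12\big\langle(f_{ss'}+o_{ss'})^\alpha-f_{ss'}^\alpha\big\rangle .$$

Concavity gives $(z_1+\dots+z_k)^\alpha\ge k^{\alpha-1}\sum_iz_i^\alpha$ for nonnegative $z_i$. Conditioning on the number of terms in $\Sigma$ therefore shows $\mathbb E\Sigma^\alpha\ge\rho M$.

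(b) Let $g(z)=1-e^{-z}-\beta z-(1-2/e)z(1-z)$. It satisfies $g(0)=g(1)=g'(1)=0$, and on $[0,1]$ it is first concave and then convex. Thus $g\ge0$ on the convex part, and then also on the concave part. Finally, $1-2/e>1/4$ and

$$\mathbb E[X(1-X)]=\langle\Pr(s\in Q,\ s'\notin Q)\rangle=\langle f_{ss'}^\alpha-a_{s'}^\alpha\rangle=\langle f_{ss'}^\alpha-b_{ss'}\rangle .$$

Since $\mathbb EX=M$, the claim follows. ∎

## C Omitted Proofs from Section 4.3

For a vector $x\ge0$, let $S_x$ contain each vertex $v$ independently with probability $1-e^{-x_v}$. By Lemma 2,

$$F(x):=\mathbb E\,u(S_x)^\alpha=\mathbb E\big[1-e^{-x(Q)}\big]. \tag{4}$$

In particular, $F$ is concave.

*Proof of Lemma 5.* The function $\psi_h$ is increasing and concave with $\psi_h(0)=0$, so it is subadditive. It also satisfies $\psi_h(z)\le\min\{z^\alpha,\alpha h^{\alpha-1}z\}$. The function $L$ is nondecreasing, concave and subadditive, and its slope in coordinate $v$ is at most $a_v$. Hence $\Phi_h$ is concave, with slope between $0$ and $\psi_h(a_v)\le1$ in coordinate $v$.

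Let $\mathcal A'=\{v\in\mathcal A:a_v\le h\}$. Subadditivity of $\psi_h$ and of $u$ gives

$$\Phi_h(\mathbf 1_{\mathcal A})\ge\chi_h(0)+\sum_{v\in\mathcal A\setminus\mathcal A'}\psi_h(a_v)+\psi_h(u(\mathcal A'))\ge\chi_h(u(\mathcal A))\ge u(\mathcal A)^\alpha .$$

Under the hypothesis of (3), $\Phi_h(x^{\rm tail})=\chi_h(0)+\alpha h^{\alpha-1}B$. Adding a head atom $s$ raises $\Phi_h$ by at most $\psi_h(a_s)/n$, which proves (3). ∎

This proof works for any distribution of $D$ and any choice of $n$ atoms as the head. We use this below for an empirical distribution.

*Proof of Lemma 6.* We have $\rho\le\rho(1/10)<0.656$ and $T_\gamma\ge0$. If $B=0$ then $U=M$, so assume $B>0$. Put $y=\mathbb E[1-e^{-Y}]$.

**Step 1: a lower bound on $y$.** Let $S=S_{x^{\rm tail}}$ and $\Xi=u(S)$. By (4), $y=\mathbb E\Xi^\alpha$. Also,

$$\mathbb E\Xi=\mathbb E[1-e^{-x^{\rm tail}(D)}]\ge\beta B.$$

The differences $u(S)-u(S\setminus\{v\})$ lie in $[0,a_*]$ and sum to at most $\Xi$. The Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, Chapter 3) gives

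$$\operatorname{Var}\Xi\le\mathbb E\sum_v\big(u(S)-u(S\setminus\{v\})\big)^2\le a_*\,\mathbb E\Xi .$$

Apply Jensen's inequality to the convex function $z^{\alpha-1}$ under the size-biased law of $\Xi$. Since $z(z+a_*)^{\alpha-1}$ is increasing,

$$y\ge\mathbb E\Xi\,\Big(\frac{\mathbb E\Xi^2}{\mathbb E\Xi}\Big)^{\alpha-1}\ge\mathbb E\Xi\,(\mathbb E\Xi+a_*)^{\alpha-1}\ge\beta B(\beta B+a_*)^{\alpha-1}. \tag{5}$$

**Step 2: two lower bounds on $T_\gamma$.** Since $X\le1$,

$$T_\gamma\ge(1/e-0.18)\,y\ge0.1878\,y. \tag{6}$$

Next, $\Pr(s\in Q)=a_s^\alpha$ implies

$$\mathbb E[X(1-e^{-Y})]\le\langle\min\{a_s^\alpha,y\}\rangle=y-\langle(y-a_s^\alpha)_+\rangle.$$

Together with the tangent bound $e^{-X}\ge e^{-3/4}(7/4-X)$, this yields

$$\begin{aligned}T_\gamma&\ge\big(\tfrac34e^{-3/4}-\gamma\big)y+(e^{-3/4}+\gamma)\langle(y-a_s^\alpha)_+\rangle\\&\ge0.174\,y+0.652\,\langle(y-a_s^\alpha)_+\rangle .\end{aligned} \tag{7}$$

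**Step 3: normalization.** Divide $a_s,a_*,B$ by $h_0$, and divide $y,T_\gamma,U,M$ by $h_0^\alpha$. This preserves (5)–(7) and the claim. We may therefore assume $a_*=r\in[0,1)$ and $B=1-r$. With $\bar a=\min\{a,1\}$, the definition of $U$ becomes

$$U-M=\langle g(a_s)\rangle,\qquad g(a)=1-\bar a^\alpha+\alpha(\bar a-r).$$

The function $g$ is nonincreasing. Since $\beta B+r\ge\beta$ and $\alpha\le1/10$, inequality (5) gives

$$y\ge\frac{\beta^{1.1}}{\beta+r/(1-r)},\qquad\text{where }\beta^{1.1}>0.6037. \tag{8}$$

**Step 4: the case $r\ge1/10$.** Let $\ell=\ln(1/r)\in(0,\ln10]$. Every head atom has $a_s\ge r$, so

$$U-M\le g(r)=1-r^\alpha\le\ell/10.$$

The function

$$\ell\Big(\beta+\frac r{1-r}\Big)=\Big(\beta-\frac12\Big)\ell+\frac\ell2\coth\frac\ell2$$

increases with $\ell$ and is below $1.712$ at $\ell=\ln10$. By (6) and (8),

$$T_\gamma\ge\frac{0.1878\cdot0.6037}{1.712}\,\ell>0.066\,\ell\ge\rho\,(U-M).$$

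**Step 5: the case $r<1/10$.** Now (8) gives $y\ge0.81$. Put $z=\bar a^\alpha\in[0,1]$. Then $\bar a\le z^{10}$, so $g(a)\le1-z+z^{10}/10$. By (7), it suffices to show

$$0.14+0.652\,(0.81-z)_+\ge0.656\,(1-z+z^{10}/10)\qquad(0\le z\le1).$$

The right side is convex and nonincreasing. The left side is linear on $[0,0.81]$ and constant afterwards. It is therefore enough to check $z=0$ and $z=0.81$. At $z=0$, the left side exceeds $0.668$ and the right side is $0.656$. At $z=0.81$, the left side is $0.14$ and the right side is below $0.133$. ∎

**Estimation.** Both algorithms begin as follows. Fix $\xi\in(0,1/200)$ and $n=\lceil N/\xi\rceil$. Call a vector a *grid point* if its coordinates lie in $\{0,1/n,\dots,1\}$. Sample $\mathrm{poly}(N,1/\xi)$ live-edge graphs, and use hats for quantities computed from the resulting empirical law of $D$. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-\xi$.

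- For every community and each of the $(n+1)^N$ grid points, $|\hat L(x)-L(x)|\le\xi$. In particular, every $a_v$ and every $u(\mathcal A)$ is estimated within $\xi$.
- Every $\tau_{vw}$ is estimated within $\xi/2$. Subtracting $\xi/2$, truncating at zero and setting the diagonal to one gives $\hat\tau$ as required in Section 4.2.

We condition on this event. Its failure costs at most $\xi\cdot\mathrm{OPT}$ in expectation. Real coefficients are computed with enough precision to change each objective by at most $\xi$. Finally, any $x\in\mathcal P$ can be moved to a grid point of $\mathcal P$ at $\ell_1$-distance at most $N/n\le\xi$, by rounding $nx$ while preserving its sum.

*Proof of Proposition 1.* We first show that, for every grid point $x\in\mathcal P$ and every community,

$$\mathbb E\,u(R)^\alpha\ge\rho\,U-\xi^\alpha. \tag{9}$$

Fix a pair of head atoms, drop its indices, and let $\Delta=(f+o)^\alpha-f^\alpha$. We claim that

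$$\Delta\le0.0718\,m\,\min\{1,5\tau\}^{0.45}. \tag{10}$$

This is trivial if $o=0$. Otherwise, $f\ge o$ and concavity give $\Delta\le(2^\alpha-1)o^\alpha$. Concavity, Lemma 1 and $1-\alpha\ge0.9$ also give

$$\Delta\le\alpha\,o^\alpha(o/f)^{1-\alpha}\le\alpha\,o^\alpha(o/f)^{0.9}\le\alpha\,o^\alpha(2\tau)^{0.45}\le(2^\alpha-1)\,o^\alpha(5\tau)^{0.45}.$$

The last step uses $2^\alpha-1\ge\alpha\ln2$ and $2.5^{0.45}>1.5>1/\ln2$. Since $o^\alpha\le m$ and $2^{0.1}-1<0.0718$, inequality (10) follows.

Take $\gamma=0.18<1/(2e)$. For $t=\omega^4/5$ we have $t^{2\alpha}\ge t^{1/5}$, and so

$$\begin{aligned}\gamma\,\mathbb E\big[t^{2\alpha}\mathbf 1\{t\le\hat\tau\}\big]&\ge\gamma\,5^{-1/5}\int_0^{\min\{1,5\hat\tau\}^{1/4}}\omega^{4/5}\,d\omega\\&=\frac{\gamma\,5^{4/5}}9\min\{1,5\hat\tau\}^{0.45}\ \ge\ 0.072\min\{1,5\hat\tau\}^{0.45}.\end{aligned}$$

Replacing $\tau$ by $\hat\tau$ changes the right side of (10) by at most $0.0718\,(5\xi)^{0.45}\le\xi^\alpha$. Thus, after averaging over $t$, the gain in Lemma 3 covers the loss in Lemma 4(a) up to $\xi^\alpha$. This gives $\mathbb E\,u(R)^\alpha\ge\rho M+T_\gamma-\xi^\alpha$, and Lemma 6 yields (9).

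Now let $\mathcal H$ be the set of multiples of $\xi$ in $(0,3]$. The algorithm solves

$$\max_{x\in\mathcal P}\ \sum_cN_c\min_{h\in\mathcal H}\hat\Phi_{c,h}(x).$$

This is a linear program of polynomial size. By Lemma 5, its value is at least $\mathrm{OPT}-N\xi^\alpha$. Moving the solution to a grid point $x$ loses at most $N\xi$.

For each community, define the head, $B$, $h_0$ and $U$ from $x$ and the true utilities. Since $h_0\le2$, there is an $h\in\mathcal H\cap[h_0+\xi,h_0+2\xi]$. Every tail atom has $\hat a_s\le h$, so (3) applies to the empirical distribution and gives

$$\hat\Phi_h(x)\le\langle\chi_h(a_s+\xi)\rangle+\alpha h^{\alpha-1}(B+\xi)\le U+4\xi^\alpha .$$

The last inequality combines three bounds.

- Subadditivity of $\psi_h$ gives $\chi_h(a+\xi)\le\chi_h(a)+\xi^\alpha$.
- Since $\partial_h\chi_h\le\alpha h^{\alpha-1}$, we have $\chi_h(a)\le\chi_{h_0}(a)+(2\xi)^\alpha$, where $\chi_0(a)=a^\alpha$.
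- Since $h\ge\max\{h_0,\xi\}$, we have $\alpha h^{\alpha-1}(B+\xi)\le\alpha h_0^{\alpha-1}B+\xi^\alpha$. The first term on the right is read as zero when $B=0$.

Summing (9) with weights $N_c$ now gives $\mathbb EW(R)\ge\rho\,\mathrm{OPT}-O(N\xi^\alpha)$. Since $\mathrm{OPT}\ge1$, it suffices to take $\xi^\alpha$ to be a small constant multiple of $\varepsilon/N$. ∎

*Proof of Proposition 2.* Extend $M$ to all of $\mathcal P$ by

$$M(x)=\max\Big\{\sum_vx'_va_v^\alpha:\ 0\le x'\le x,\ x'(\mathcal V)\le1\Big\}.$$

This function is concave and agrees with $\langle a_s^\alpha\rangle$ at grid points. Define

$$\delta_1=\frac\alpha{50},\qquad\delta_2=\frac{(1-\alpha)\beta}e,\qquad\lambda=\frac{\delta_2}{\beta+\delta_1+\delta_2}<\frac12,$$

and consider the concave function $\Psi=(1-\lambda)F+\lambda(\beta+\delta_1)M$.

**Step 1: rounding attains $\Psi$.** Apply Lemma 3 at a grid point $x$, with $t=1/3$ and $\gamma=\lambda/e$. Since $\gamma X\le\lambda e^{-X}$, we have $T_\gamma\ge(1-\lambda)\big(F(x)-\mathbb E[1-e^{-X}]\big)$. Also, $t^{2\alpha}/(2e)\ge1/(18e)>1/50$. Lemma 4(b) then gives

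$$\mathbb E\,u(R)^\alpha\ge(1-\lambda)F(x)+\lambda\Big(\beta M+\Big\langle\frac{f^\alpha-b}4+\frac m{50}\mathbf 1\{\hat\tau\ge1/3\}\Big\rangle\Big).$$

We show that each pair contributes at least $\delta_1b$ to the average.

For a close pair, $f^\alpha\ge\max(a_s,a_{s'})^\alpha=2b-m$. Its contribution is therefore at least $(b-m)/4+m/50\ge b/50$.

Any other pair has $\tau\le0.34$, so Lemma 1 gives

$$f\ge\frac{a_s+a_{s'}}{1+\sqrt{0.68}}\ge1.096\cdot\frac{a_s+a_{s'}}2.$$

By concavity, $f^\alpha\ge1.096^\alpha\,b\ge(1+0.09\alpha)b$. The contribution is again at least $\alpha b/50$.

Since $\langle b\rangle=M$, we conclude that $\mathbb E\,u(R)^\alpha\ge\Psi(x)$.

**Step 2: the value of $\Psi$ at a set.** Fix $\mathcal A$ with $u_0=u(\mathcal A)>0$, and let $a=\max_{v\in\mathcal A}a_v$. Order $\mathcal A$, and let $d_v\le a$ be the marginal utility of $v$ given its predecessors. Then $\sum_vd_v=u_0$, and submodularity gives $u(S)\ge d(S)$ for every $S\subseteq\mathcal A$.

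The set $S=S_{\mathbf 1_{\mathcal A}}$ contains each member of $\mathcal A$ independently with probability $\beta$. By Jensen's inequality,

$$\begin{aligned}F(\mathbf 1_{\mathcal A})\ge\mathbb E\,d(S)^\alpha&=\beta\sum_{v:\,d_v>0}d_v\,\mathbb E\big(d_v+d(S\setminus\{v\})\big)^{\alpha-1}\\&\ge\beta u_0\big(\beta u_0+(1-\beta)a\big)^{\alpha-1}=\beta u_0^\alpha\Big(1-\frac{1-a/u_0}e\Big)^{\alpha-1}.\end{aligned}$$

Using $(1-z)^{\alpha-1}\ge1+(1-\alpha)z$ and $a/u_0\le(a/u_0)^\alpha$, we obtain

$$F(\mathbf 1_{\mathcal A})\ge\beta u_0^\alpha+\delta_2(u_0^\alpha-a^\alpha).$$

Now $M(\mathbf 1_{\mathcal A})=a^\alpha$ and $(1-\lambda)\delta_2=\lambda(\beta+\delta_1)$, so the terms in $a^\alpha$ cancel in $\Psi$. Since $\beta+\delta_1+\delta_2<0.865$ and $\beta/e>0.2325$,

$$\Psi(\mathbf 1_{\mathcal A})\ge(1-\lambda)(\beta+\delta_2)u_0^\alpha=\Big(\beta+\frac{\delta_1\delta_2}{\beta+\delta_1+\delta_2}\Big)u_0^\alpha\ge\Big(\beta+\frac{\alpha(1-\alpha)}{190}\Big)u_0^\alpha .$$

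The bound is trivial when $u_0=0$.

**Step 3: optimization.** The empirical function $\hat\Psi_c$ is within $\xi^\alpha$ of $\Psi_c$ everywhere on $\mathcal P$. It is concave, with coordinate slopes in $[0,1]$, because Lemma 2 and (4) also hold for the empirical law. Supergradients of $\hat M$ are found by sorting. Unbiased gradients of $\hat F$ can be sampled from

$$\partial_v\hat F(x)=\mathbb E\big[\hat u(S_x\cup\{v\})^\alpha-\hat u(S_x)^\alpha\big].$$

On a convex set of diameter $d$, with sampled supergradients of norm at most $G$, $k$ steps of averaged projected stochastic ascent have expected error $O(dG/\sqrt k)$ (Nemirovski et al. 2009). For $\sum_cN_c\hat\Psi_c$ on $\mathcal P$, we have $d\le\sqrt N$ and $G\le N^{3/2}$. Polynomially many steps therefore give expected error at most $\xi$.

Move the result to a grid point and round it. Steps 1 and 2 give

$$\mathbb EW(R)\ge\Big(\beta+\frac{\alpha(1-\alpha)}{190}\Big)\mathrm{OPT}-O(N\xi^\alpha).$$

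Taking $\xi^\alpha$ to be a small constant multiple of $\alpha(1-\alpha)/N$ completes the proof. ∎

## D Omitted Proofs from Section 4.4

*Proof of Proposition 3.* Take a coverage instance with nonempty sets $S_1,\dots,S_q\subseteq[d]$ and budget $1\le K\le q$. Both coverage objectives have optimum at least one. Let $\Lambda$ be a large integer.

(a) Create one star for each set $S_i$. For each $j\in S_i$, give this star $\Lambda$ leaves in community $j$. Pad every community $j$ with isolated vertices to size $q\Lambda$. The $q$ centers form one further community. Put $\sigma=q^{1-\alpha}p^\alpha\Lambda$.

Choosing the centers indexed by $I$ gives welfare at least $\sigma\sum_jk_j(I)^\alpha$.

Conversely, let $\mathcal A$ be any feasible set and let $I$ index the stars it meets, so that $|I|\le K$. A leaf outside $\mathcal A$ is influenced only if its star is in $I$ and its own edge is live. Community $j$ therefore has at most $p\Lambda k_j(I)+K$ influenced vertices in expectation. By subadditivity of $z^\alpha$,

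$$\frac{W(\mathcal A)}\sigma\le\sum_jk_j(I)^\alpha+d\Big(\frac K{p\Lambda}\Big)^\alpha+\frac q\sigma .$$

For polynomially large $\Lambda$, the last two terms sum to at most $\varepsilon/2$. A ratio of $\rho+\varepsilon$ for welfare would then give $\rho+\varepsilon/2$ for $\sum_jk_j(I)^\alpha$, which is NP-hard.

(b) Create a community of $\Lambda$ vertices for each $j\in[d]$, and one further community with a vertex for each set. Add an arc of probability one from the vertex of $S_i$ to every member of each community $j\in S_i$.

Choosing the set vertices indexed by $I$ gives welfare at least $\Lambda|\bigcup_{i\in I}S_i|$. Conversely, if $I$ indexes the set vertices in a feasible $\mathcal A$, then

$$\frac{W(\mathcal A)}\Lambda\le\Big|\bigcup_{i\in I}S_i\Big|+d\Big(\frac K\Lambda\Big)^\alpha+\frac q\Lambda .$$

The claim follows from Feige's theorem, as in part (a). ∎

*Proof of Corollary 1.* Proposition 1 gives the lower bound. The reduction in Proposition 3(a) preserves guarantees in expectation. Repeating the resulting coverage algorithm and keeping its best output turns an expected ratio above $\rho$ into a ratio above $\rho$, by a constant margin, with high probability. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
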